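\documentclass[aps,prl,twocolumn,10pt,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{A Reflection Proof of the Universal Thermodynamic Uncertainty Relation for Quantum $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let an observable have distinct means and finite variances in two quantum states. Salazar's universal thermodynamic uncertainty relation says that, for operator convex $f$, the Petz $f$-divergence of these states is at least that of a commuting two-level pair with the same means and variances. We derive this bound from a single use of the inequality that defines operator convexity. After a shift and a rescaling, the observable has the first two moments of a projector in both states. Averaging the relative modular operator with its image under a reflection then produces the two-level pair. The proof of the bound needs no integral representation, variational formula or data-processing theorem. One limit extends it to singular states, separable Hilbert spaces and unbounded observables.
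\end{abstract}

\maketitle

\textbf{Introduction.---}
Thermodynamic uncertainty relations (TURs) bound dissipation from below by the precision of an observable \cite{Barato}. A very general one, due to Salazar \cite{Salazar}, gives the least Petz $f$-divergence compatible with prescribed means and variances. It extends classical results for the relative entropy \cite{NishiyamaSason} and the $\alpha$-divergences \cite{Nishiyama}, and quantum results for the entropy production \cite{SalazarSym,SalazarEP}.

The proof in \cite{Salazar} decomposes the divergence into a continuum of $\chi^2$ divergences. It maps each of them, together with the observable, to a classical problem through the Nussbaum--Szko\l a distributions, and applies the Chapman--Robbins bound. Finally, it checks that one two-level pair saturates all these bounds at once. The later matrix TUR \cite{SalazarMatrix} also rests on this decomposition. Here we reach the two-level pair directly, in two steps.

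\emph{Step 1 (Shift).} Add to the observable the constant that makes its second moment the same in both states. Up to second moments, it then behaves like a two-valued observable.

\emph{Step 2 (Reflection).} Average the relative modular operator with its mirror image in the plane determined by the identity and the observable. The two-level likelihood ratios become eigenvalues, and operator convexity gives the bound.

To state the result, let $f:(0,\infty)\to\mathbb R$ satisfy $f(1)=0$ and be operator convex. That is, $f$ is continuous and
\begin{equation}
f\Big(\frac{X+Y}{2}\Big)\le\frac{f(X)+f(Y)}{2}
\label{eq:convex}
\end{equation}
for all bounded, positive, invertible operators $X,Y$ on a Hilbert space. For full-rank states in finite dimension, the Petz divergence \cite{Petz} is
\begin{equation}
D_f(\rho\|\sigma)=\langle\sigma^{1/2},f(\Delta)\,\sigma^{1/2}\rangle,
\quad \Delta(X):=\rho X\sigma^{-1},
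\label{eq:petz}
\end{equation}
where $\langle X,Y\rangle=\Tr X^\dagger Y$. In orthonormal eigenbases $|p_i\rangle$ of $\rho$ and $|q_j\rangle$ of $\sigma$, with $F(p,q):=qf(p/q)$, it reads
\begin{equation}
D_f(\rho\|\sigma)=\sum_{i,j}|\langle p_i|q_j\rangle|^2\,F(p_i,q_j).
\label{eq:sum}
\end{equation}
For arbitrary states, \eqref{eq:sum} is the standard definition \cite[Example 2.6]{Hiai}. The conventions are $F(0,q)=qf(0^+)$, $F(p,0)=p\lim_{u\to\infty}f(u)/u$, $F(0,0)=0$ and $0\cdot\infty=0$. They make $F$ continuous away from $(0,0)$, with values in $(-\infty,\infty]$.

For an observable $\hat\theta$, write
\[
x:=\langle\hat\theta\rangle_\rho-\langle\hat\theta\rangle_\sigma,\quad
y:=\Var_\rho(\hat\theta),\quad z:=\Var_\sigma(\hat\theta).
\]
Given any $x\ne0$ and $y,z\ge0$, the numbers $m_\rho:=(z-y+x^2)/(2x)$ and $m_\sigma:=(z-y-x^2)/(2x)$ solve
\begin{equation}
m_\rho-m_\sigma=x,\qquad y+m_\rho^2=z+m_\sigma^2=:v^2,
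\label{eq:m}
\end{equation}
with $v>0$. Since $|m_\rho|,|m_\sigma|\le v$, the formulas
\begin{equation}
r_\pm:=\frac12\Big(1\pm\frac{m_\rho}{v}\Big),\qquad
s_\pm:=\frac12\Big(1\pm\frac{m_\sigma}{v}\Big)
\label{eq:rs}
\end{equation}
define states $\rho_\star:=\diag(r_+,r_-)$ and $\sigma_\star:=\diag(s_+,s_-)$. This is the two-level pair of \cite{NishiyamaSason,Salazar}.

\begin{theorem}[Universal TUR \cite{Salazar}]
Let $f$ be operator convex on $(0,\infty)$ with $f(1)=0$. Let $\rho,\sigma$ be density operators on a separable Hilbert space, and let $\hat\theta$ be self-adjoint, with finite second moments in both states and $x\neq0$. Then
\begin{equation}
D_f(\rho\|\sigma)\ \ge\ D_f(\rho_\star\|\sigma_\star)=\sum_{k=\pm}F(r_k,s_k).
\label{eq:TUR}
\end{equation}
The bound is tight: for every $x\ne0$ and $y,z\ge0$, the observable $\hat\theta_\star=\diag(v,-v)$ has moments $(x,y,z)$ in the pair $\rho_\star,\sigma_\star$.
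\end{theorem}

Reference~\cite{Salazar} also writes the right side of \eqref{eq:TUR} as an integral, which we recover in \eqref{eq:integral}. For $x=0$ the relation is just $D_f\ge0$. This follows by summing $F(p,q)\ge\kappa(p-q)$ in \eqref{eq:sum}, where $\kappa$ is the slope of a supporting line of $f$ at $1$.

The tools of Step 2 are old. Compressing $\Delta$ to a subspace is Petz's method for proving data processing \cite{Petz}. Averaging over a reflection is the usual way to obtain the operator Jensen inequality \cite{Davis,HansenPedersen}. In the classical setting, Bach's lower bounds on $f$-divergences by spectral functions of moment matrices \cite{Bach} are close in spirit. What we add is the observation that, after Step 1, Petz's argument for a two-outcome measurement applies to the given observable and yields the sharp TUR.

\textbf{Formalism.---}
We first take $\rho$ and $\sigma$ of full rank in finite dimension. The Supplemental Material (SM) obtains the general case from the same two steps and one limit.

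\emph{Shift.}
Adding a constant to $\hat\theta$ does not change $(x,y,z)$, so we may assume that its means are $m_\rho$ and $m_\sigma$. By \eqref{eq:m}, $\langle\hat\theta^2\rangle_\rho=\langle\hat\theta^2\rangle_\sigma=v^2$. Put
\[
A_\pm:=\tfrac12\big(1\pm\hat\theta/v\big).
\]
Then $A_++A_-=1$, and $A_+A_-=A_-A_+=\frac14(1-\hat\theta^2/v^2)$ has mean zero in both states. Since $A_\pm^2=A_\pm-A_+A_-$, we get, for $k,l\in\{+,-\}$,
\begin{equation}
\langle A_kA_l\rangle_\rho=r_k\,\delta_{kl},\qquad
\langle A_kA_l\rangle_\sigma=s_k\,\delta_{kl}.
\label{eq:projector}
\end{equation}
These are the moments of two complementary projectors.

\emph{Reflection.}
The only estimate is the following.

\begin{lemma}
Let $\Delta$ be a bounded, positive, invertible operator on a Hilbert space. Let $\xi_+,\xi_-$ be vectors with
\begin{equation}
\langle\xi_k,\Delta\xi_l\rangle=r_k\,\delta_{kl},\qquad
\langle\xi_k,\xi_l\rangle=s_k\,\delta_{kl},
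\label{eq:orth}
\end{equation}
for some numbers $r_\pm$ and $s_\pm>0$. Then $\xi:=\xi_++\xi_-$ satisfies
$\langle\xi,f(\Delta)\xi\rangle\ge\sum_k s_kf(r_k/s_k)$.
\end{lemma}

\begin{proof}
Let $U$ be the reflection equal to $+1$ on the plane spanned by $\xi_\pm$ and to $-1$ on its orthogonal complement. By \eqref{eq:orth}, $\Delta\xi_k=(r_k/s_k)\,\xi_k+\eta_k$ with $\eta_k$ orthogonal to this plane. Hence $U\Delta U\xi_k=(r_k/s_k)\,\xi_k-\eta_k$, and the average $M:=\frac12(\Delta+U\Delta U)$ satisfies
\[
M\xi_k=(r_k/s_k)\,\xi_k .
\]
Using \eqref{eq:convex}, $f(U\Delta U)=Uf(\Delta)U$ and $U\xi=\xi$,
\begin{align*}
\sum_k s_kf(r_k/s_k)&=\langle\xi,f(M)\xi\rangle\\
&\le\tfrac12\langle\xi,f(\Delta)\xi\rangle+\tfrac12\langle U\xi,f(\Delta)U\xi\rangle\\
&=\langle\xi,f(\Delta)\xi\rangle.\qedhere
\end{align*}
\end{proof}

\emph{Proof of the theorem.}
Take $\Delta$ from \eqref{eq:petz} and $\xi_\pm:=A_\pm\sigma^{1/2}$, so that $\xi=\sigma^{1/2}$. Both vectors are nonzero, because $x\neq0$ prevents $\hat\theta$ from being a multiple of the identity. By cyclicity of the trace,
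\[
\langle\xi_k,\Delta\xi_l\rangle=\Tr(\rho A_lA_k),\qquad
\langle\xi_k,\xi_l\rangle=\Tr(\sigma A_kA_l).
\]
Thus \eqref{eq:orth} is exactly \eqref{eq:projector}, and the lemma gives \eqref{eq:TUR}.

For tightness, \eqref{eq:rs} shows that $\hat\theta_\star$ has means $m_\rho,m_\sigma$ in $\rho_\star,\sigma_\star$. Also $\hat\theta_\star^2=v^2$. By \eqref{eq:m}, its moments are $(x,y,z)$. \hfill$\square$

\textbf{Properties of the bound.---}
We now recover the integral expressions of \cite{Salazar} and comment on the scope of the theorem.

\emph{(P1) Integral form.}
The weight $w_f$ of \cite{Salazar} is defined by a classical representation theorem, which was not used above. If $f$ is operator convex on $(0,\infty)$ and $f(1)=0$, there is a unique finite positive measure $w_f$ on $[0,1]$ with
\begin{equation}
f(u)=f'(1)(u-1)+\int_{[0,1]}\frac{(u-1)^2}{(1-\lambda)u+\lambda}\,w_f(d\lambda).
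\label{eq:w}
\end{equation}
See \cite{LesniewskiRuskai}, or \cite[Eqs.~(3.1)--(3.2)]{Hiai} with $\lambda=s/(1+s)$ and the quadratic term placed at $\lambda=1$. It follows that
\[
F(p,q)=f'(1)(p-q)+(p-q)^2\!\int\!\frac{w_f(d\lambda)}{(1-\lambda)p+\lambda q}
\]
for $p,q>0$, and by monotone convergence when exactly one of $p,q$ vanishes. Insert this in \eqref{eq:sum}. The linear term sums to zero, and Tonelli's theorem gives the mixture formula of \cite{Salazar} (compare \cite{LesniewskiRuskai}),
\begin{equation}
D_f(\rho\|\sigma)=\int_{[0,1]}\chi^2_\lambda(\rho\|\sigma)\,w_f(d\lambda),
\label{eq:mixture}
\end{equation}
where $\chi^2_\lambda$ is the divergence generated by the integrand of \eqref{eq:w}.

For the two-level pair, set $t:=(1-\lambda)r_++\lambda s_+$. By \eqref{eq:rs} and \eqref{eq:m},
\begin{align*}
\chi_\lambda^2(\rho_\star\|\sigma_\star)
&=\frac{(r_+-s_+)^2}{t(1-t)}
=\frac{x^2}{v^2-[(1-\lambda)m_\rho+\lambda m_\sigma]^2}\\
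&=\frac{x^2}{(1-\lambda)y+\lambda z+\lambda(1-\lambda)x^2}=:h_\lambda(x,y,z),
\end{align*}
with value $+\infty$ if the denominator vanishes. Therefore
\begin{equation}
D_f(\rho_\star\|\sigma_\star)=\int_{[0,1]}h_\lambda(x,y,z)\,w_f(d\lambda).
\label{eq:integral}
\end{equation}

\emph{(P2) No measurement is involved.}
The operators $A_\pm$ need not be positive, and in general no channel maps $(\rho,\sigma)$ to $(\rho_\star,\sigma_\star)$. Otherwise \eqref{eq:TUR} would hold for commuting states and every convex $f$, whereas it fails for the $\alpha$-divergences with $\alpha\notin[-1,2]$ \cite{Nishiyama}. The lemma applies because it needs only the moments \eqref{eq:projector}.

\emph{(P3) Meaning of tightness.}
As in the main text of \cite{Salazar}, tightness refers to fixed $(x,y,z)$, with the observable free to vary. The supplement of \cite{Salazar} also phrases it for a prescribed observable. That version holds when the observable has two eigenvalues $2v$ apart, as in the construction given there, but not in general. For example, fix $\hat\theta=\diag(-1,0,1)$, $y=\frac12$ and $z=\frac14$, and let $x\to0$. Then $h_{1/2}\to0$. However, $\chi^2_{1/2}(\rho\|\sigma)\ge\Tr(\rho-\sigma)^2$ stays away from zero, since the pairs with these variances form a compact set on which $\rho\neq\sigma$.

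\textbf{Application: Quantum Thermodynamics.---}
Particular TURs follow from \eqref{eq:TUR} by substituting $f$, with no weight to compute. In both examples $x\ne0$.

\emph{Entropy production.}
Let $\rho'_{SE}$ be the state of a system and its environment after a unitary acts on $\rho_S\otimes\rho_E$. The entropy production $\Sigma$ is the relative entropy of $\rho=\rho'_{SE}$ with respect to $\sigma=\rho_S'\otimes\rho_E$ \cite{Landi}. The choice $f(u)=u\ln u$ gives the TUR of \cite{SalazarEP} in the form
\begin{equation}
\Sigma\ \ge\ r_+\ln\frac{r_+}{s_+}+r_-\ln\frac{r_-}{s_-}.
\end{equation}

\emph{Petz--R\'enyi divergences.}
For $0<\alpha<1$, the function $f(u)=1-u^\alpha$ is operator convex, so
\begin{equation}
\Tr(\rho^\alpha\sigma^{1-\alpha})\ \le\ r_+^\alpha s_+^{1-\alpha}+r_-^\alpha s_-^{1-\alpha}.
\end{equation}
This bounds the Petz--R\'enyi divergence from below, and the cumulant generating function $\ln\Tr(\rho^\alpha\sigma^{1-\alpha})$ from above.

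\textbf{Conclusions.---}
The universal TUR follows from a shift of the observable and one application of midpoint operator convexity. The argument also explains why the same two-level pair is optimal for every operator convex $f$. The pair is the spectral data of $\Delta$ compressed to the plane spanned by $\sigma^{1/2}$ and $\hat\theta\sigma^{1/2}$, and this compression is fixed by the means and variances before $f$ is chosen.

\begin{thebibliography}{99}
\bibitem{Barato} A.~C. Barato and U. Seifert, \emph{Thermodynamic uncertainty relation for biomolecular processes}, Phys. Rev. Lett. \textbf{114}, 158101 (2015).
\bibitem{Salazar} D.~S.~P. Salazar, \emph{Universal thermodynamic uncertainty relation for quantum $f$-divergences}, arXiv:2511.10817 (2025).
\bibitem{NishiyamaSason} T. Nishiyama and I. Sason, \emph{On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications}, Entropy \textbf{22}, 563 (2020).
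\bibitem{Nishiyama} T. Nishiyama, \emph{Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$}, arXiv:2105.12972 (2021), Theorem~2.
\bibitem{SalazarSym} D.~S.~P. Salazar, \emph{Quantum relative entropy uncertainty relation}, Phys. Rev. E \textbf{109}, L012103 (2024).
\bibitem{SalazarEP} D.~S.~P. Salazar, \emph{Thermodynamic uncertainty relation for quantum entropy production}, arXiv:2404.18163 (2024).
\bibitem{SalazarMatrix} D.~S.~P. Salazar, \emph{Matrix thermodynamic uncertainty relation for non-Abelian charge transport}, Phys. Rev. E \textbf{114}, L022106 (2026), arXiv:2512.24956.
\bibitem{Petz} D. Petz, \emph{Quasi-entropies for finite quantum systems}, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{Hiai} F. Hiai, \emph{Quantum $f$-divergences in von Neumann algebras I. Standard $f$-divergences}, J. Math. Phys. \textbf{59}, 102202 (2018); numbering as in arXiv:1805.02050.
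\bibitem{Davis} C. Davis, \emph{A Schwarz inequality for convex operator functions}, Proc. Amer. Math. Soc. \textbf{8}, 42 (1957).
\bibitem{HansenPedersen} F. Hansen and G.~K. Pedersen, \emph{Jensen's inequality for operators and L\"owner's theorem}, Math. Ann. \textbf{258}, 229 (1982).
\bibitem{Bach} F. Bach, \emph{Sum-of-squares relaxations for information theory and variational inference}, Found. Comput. Math., doi:10.1007/s10208-024-09651-0, arXiv:2206.13285.
\bibitem{LesniewskiRuskai} A. Lesniewski and M.~B. Ruskai, \emph{Monotone Riemannian metrics and relative entropy on noncommutative probability spaces}, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{Landi} G.~T. Landi and M. Paternostro, \emph{Irreversible entropy production: From classical to quantum}, Rev. Mod. Phys. \textbf{93}, 035008 (2021).
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
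\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Singular states, infinite dimension and unbounded observables}

We prove \eqref{eq:TUR} under the full hypotheses of the theorem, which allow $y=0$ or $z=0$. The idea is to apply the lemma to a bounded, invertible substitute for $\Delta$.

\medskip
\emph{Setup.}
A finite second moment in $\rho$ means that $|p_i\rangle$ lies in the domain of $\hat\theta$ whenever $p_i>0$, and that $\sum_{p_i>0}p_i\|\hat\theta|p_i\rangle\|^2<\infty$. We read $\langle A_kA_l\rangle_\rho$ as the sum, with weights $p_i$, of the inner products of $A_k|p_i\rangle$ with $A_l|p_i\rangle$. The same applies to $\sigma$. With this reading, the derivation of \eqref{eq:projector} is unchanged.

On $J:=\{(i,j):p_i+q_j>0\}$, the entries $a_k(i,j):=\langle p_i|A_k|q_j\rangle$ are well defined, because the self-adjoint operator $A_k$ can act on at least one side. Parseval's identity turns \eqref{eq:projector} into the absolutely convergent sums
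\begin{equation}
\sum_{J}p_i\,\overline{a_k}\,a_l=r_k\,\delta_{kl},\qquad
\sum_{J}q_j\,\overline{a_k}\,a_l=s_k\,\delta_{kl}.
\label{S:parseval}
\end{equation}

\emph{Proof of \eqref{eq:TUR}.}
For $\varepsilon>0$, put
\[
p^\varepsilon_{ij}:=p_i+\varepsilon(p_i+q_j),\quad
q^\varepsilon_{ij}:=q_j+\varepsilon(p_i+q_j),\qquad
r^\varepsilon_k:=r_k+\varepsilon(r_k+s_k),\quad
s^\varepsilon_k:=s_k+\varepsilon(r_k+s_k).
\]
Since $x\neq0$, we have $r_k\ne s_k$. Hence $(r_k,s_k)\neq(0,0)$ and $s_k^\varepsilon>0$.

On $\ell^2(J)$, let $\Delta_\varepsilon$ be multiplication by $p^\varepsilon_{ij}/q^\varepsilon_{ij}$, which lies between $\varepsilon/(1+\varepsilon)$ and $(1+\varepsilon)/\varepsilon$. Let $\xi_k(i,j):=(q^\varepsilon_{ij})^{1/2}a_k(i,j)$. By \eqref{S:parseval}, these satisfy \eqref{eq:orth} with $r_k^\varepsilon,s_k^\varepsilon$ in place of $r_k,s_k$. As $a_++a_-=\langle p_i|q_j\rangle$, the lemma gives
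\begin{equation}
\sum_{k=\pm}F(r_k^\varepsilon,s_k^\varepsilon)\ \le\ \sum_J|\langle p_i|q_j\rangle|^2\,F(p^\varepsilon_{ij},q^\varepsilon_{ij}).
\label{S:eps}
\end{equation}
For $p,q,t>0$, ordinary convexity of $f$ gives
\[
F(p+t,q+t)\le q\,f(p/q)+t\,f(1)=F(p,q),
\]
and this extends by continuity to the case where exactly one of $p,q$ is zero. So the right side of \eqref{S:eps} is at most $D_f(\rho\|\sigma)$. As $\varepsilon\downarrow0$, the left side tends to $\sum_kF(r_k,s_k)$, because $F$ is continuous away from $(0,0)$. This proves \eqref{eq:TUR}. \hfill$\square$

\end{document}
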